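# COMPLETE AND BI-LIPSCHITZ REPRESENTATIONS OF EUCLIDEAN GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Euclidean graph consists of $m$ unordered vertices in $\mathbb R^n$ and non-crossing straight edges. A continuous invariant gives close values to close graphs, but it may also give close values to very different graphs. For every fixed $n\ge2$, this paper constructs a vector-valued invariant under rigid motion that is (1) complete, (2) 1-Lipschitz, (3) computable in polynomial time, and (4) invertible with Lipschitz constant $O(m)$ on all planar graphs and all graphs of bounded degree, such as molecular graphs. For arbitrary graphs, the same inverse bound holds locally in polynomial time and globally in quasi-polynomial time. The exponent in $O(m)$ is optimal under a standard lattice assumption. Any polynomial-time metric with distortion $O(m^c)$, $c<1$, on graphs of maximum degree 4 in $\mathbb R^3$ would approximate the Closest Vector Problem within a polynomial factor.

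## 1 MOTIVATIONS FOR BI-LIPSCHITZ REPRESENTATIONS OF EUCLIDEAN GRAPHS

A molecule can be modelled by atomic centers joined by bonds. More generally, a *Euclidean graph* $G\subset\mathbb R^n$ has $m\ge2$ distinct unordered vertices and straight edges that meet only at common endpoints. Two such graphs have the same shape if they are related by a *rigid motion*, that is, an orientation-preserving isometry.

To compare different shapes, one should align them while matching bonds to bonds. For combinatorially isomorphic graphs, define the *bottleneck distance*
$$\mathrm{BD}(G,G')=\min_{f,\phi}\ \max_{v\in V(G)}|f(v)-\phi(v)|,$$
where $f$ runs over rigid motions and $\phi:G\to G'$ runs over graph isomorphisms. For non-isomorphic graphs on $m$ vertices, put $\mathrm{BD}(G,G')=r(G)+r(G')$, where $r(G)$ is the radius of the smallest ball containing $G$. In both cases
$$|r(G)-r(G')|\le \mathrm{BD}(G,G')\le r(G)+r(G').$$
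It follows that BD is a metric on all rigid classes of $m$-vertex graphs.

Conditions (a)–(d) below were posed in Anonymous (2023). Condition (e) is the subject of this paper.

**Problem 1.1.** *Find an invariant $I$ of Euclidean graphs on $m$ vertices in $\mathbb R^n$, and a metric $d$ on its values, with the following properties.*

***(a) Completeness:*** *$I(G)=I(G')$ exactly when a rigid motion takes $G$ to $G'$.*

***(b) Lipschitz continuity:*** *$d(I(G),I(G'))\le\mathrm{BD}(G,G')$.*

***(c) Computability:*** *for fixed $n$, both $I$ and $d$ need only polynomial time.*

***(d) Reconstructability:*** *a rigid copy of $G$ can be recovered from $I(G)$ in polynomial time.*

***(e) Inverse continuity:*** *$\mathrm{BD}(G,G')\le\gamma(m)\,d(I(G),I(G'))$, where the* distortion *$\gamma(m)$ is as small as possible.*

Without (e), a small distance between invariants certifies nothing about the graphs. With (e), every property that is Lipschitz under perturbations of vertices is also a Lipschitz function of the invariant.

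The main contribution is Theorem 4.3. It achieves (a)–(d) for all Euclidean graphs, and (e) with $\gamma(m)=O(m)$ for planar and bounded-degree graphs. Theorem 5.1 shows that lowering the exponent would give a breakthrough on lattice problems, and that covering all graphs would solve graph isomorphism in polynomial time.

Section 2 reviews past work. Section 3 builds invariants of abstract graphs with real coordinates. Section 4 applies them under rigid motion, and section 5 discusses optimality. The proofs are in appendices A–C.

## 2 PAST WORK ON GEOMETRIC CLASSIFICATIONS OF CLOUDS AND GRAPHS

**Complete and continuous invariants.** Widdowson & Kurlin (2023) introduced the Simplexwise Centered Distribution (SCD) for clouds of points, see also Kurlin (2027). Theorem 4.4 of Anonymous (2023) extends SCD to graphs and asserts completeness, Lipschitz continuity and polynomial time. It gives no inverse bound. Moreover, a component of SCD with signed distances records only the edges that meet its $n-1$ base vertices, and this is not enough for completeness.

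**Example 2.1 (SCD is incomplete for graphs in $\mathbb R^2$).** Let $v_0,\dots,v_5$ be the consecutive vertices of a regular hexagon with unit sides. On these six vertices, let $G$ have the edges $v_0v_1,v_2v_3$, and let $G'$ have the edges $v_0v_1,v_3v_4$. Only $G'$ has parallel edges, so the graphs are not isometric.

Consider either the signed distance or the shortest path distance through the added center. The component of SCD at a vertex $p$ then depends only on the hexagon with $p$ and its neighbors marked, up to rotation. Each graph has two isolated vertices, two vertices joined only to their clockwise neighbor, and two joined only to their counterclockwise neighbor. Hence $\mathrm{SCD}(G)=\mathrm{SCD}(G')$.

Completeness alone can be restored by recording all edges in every frame. The new difficulty addressed here is the inverse bound.

**Bi-Lipschitz invariants.** General quotients of Euclidean spaces were studied by Eriksson-Bique (2018) and Cahill et al. (2024). These results do not give polynomial time and distortion for graphs. Sverdlov et al. (2025) obtained bi-Lipschitz models for clouds without edges in the plane, and in higher dimensions under extra assumptions. Sverdlov et al. (2024) treated graphs under metrics that vanish on Weisfeiler–Leman equivalent pairs. Kurlin et al. (2026) approximate an edit-type distance between graphs in a fixed position, with a factor depending on the ratio of edge length to vertex separation. No earlier polynomial-time invariant known to us satisfies (e) for all bounded-degree graphs with a polynomial $\gamma(m)$.

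**Isomorphisms with restricted images.** Deciding whether an isomorphism can map every vertex into a prescribed list is NP-complete (Lubiw, 1981). This remains true for cubic graphs, while planar graphs admit a polynomial algorithm (Klavík et al., 2016).

**Borrowed tools.** The constructions below use the following known ideas.

- Shifted grids come from Hochbaum & Maass (1985) and Chan (1998).
- Distances to cell boundaries serve as coordinates in Rao (1999).
- Morris et al. (2016) turn continuous attributes into colors.
- Goodrich et al. (1999) use farthest-point frames, and Sverdlov et al. (2025) normalize scalar products by a global size.
- The packing by primes is the sieve of Eppstein et al. (2007).
- Linear equations are encoded by automorphisms as in Cai et al. (1992).

## 3 BI-LIPSCHITZ INVARIANTS OF GRAPHS WITH REAL COORDINATES

The plan is to round coordinates to a grid and to record the isomorphism type of the resulting colored graph. Each record is weighted by the distance to the grid walls, so it fades out before a perturbation can change it. All colorings below are arbitrary maps on vertices.

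**Definition 3.1 (codes).** *The* plain code *of a colored graph consists of the multiset of vertex colors and the multiset of unordered color pairs on edges. Fix an isomorphism-closed class $\mathcal K$ of graphs. The* code *of a colored graph is its plain code, followed by a canonical form of the colored graph if the underlying graph belongs to $\mathcal K$.*

A code determines a colored graph up to isomorphism if the graph is in $\mathcal K$ or if all its colors are distinct. The plain code alone can fail when colors repeat. For example, it confuses a hexagonal cycle colored $1,2,3,1,2,3$ with two triangles each colored $1,2,3$.

Let $e$ be the number of edges, and let $\tau\ge m+e$ be the time needed for one code. Three choices of $\mathcal K$ are useful.

- If $\mathcal K$ is empty, then $\tau$ is nearly linear in $m+e$.
- If $\mathcal K$ consists of all planar graphs and all graphs with degrees below a fixed bound, then $\tau$ is polynomial by the canonization algorithms of Datta et al. (2009) and Babai & Luks (1983).
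- If $\mathcal K$ consists of all graphs, then $\tau=\exp((\log m)^{O(1)})$ by Babai (2019).

To apply these algorithms to colored graphs, attach two leaves and a path of $i+1$ edges to each vertex whose color has rank $i$. This preserves planarity and raises degrees by 3. The original vertices are recognized as those of degree at least 3.

**Definition 3.2 (atlas).** *An* atlas *on an $m$-vertex graph $X$ is a multiset of $N$ maps $z:V(X)\to\mathbb R^h$, called* charts. *Each chart has $M=hm$ real* entries. *Sort all $T=NM$ entries of all charts into the vector $Y=(y_1\le\dots\le y_T)$. Atlases on $X$ and $X'$ are* $\varepsilon$-close *if there are an isomorphism $\phi:X\to X'$ and a bijection $z\mapsto z'$ of charts with $\|z-z'\circ\phi\|_\infty\le\varepsilon$ for all $z$.*

**Definition 3.3 (Clearance Vector CV).** *For $k\in\mathbb Z$ and $s\in\{0,\dots,M\}$, put $L=2^k$. The* walls *$L(l+\frac{s}{M+1})$, $l\in\mathbb Z$, cut $\mathbb R$ into* cells, *and $y$ has the* cell number *$\lfloor y/L-s/(M+1)\rfloor$. The* clearance *$\mathrm{cl}(z,k,s)$ is the least distance from an entry of $z$ to a wall. For $i<j$, put*
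$$\alpha_{ij}(k)=\tfrac12\big(3L-|y_j-y_i-6L|\big).$$
*An* item *$(z,k,s)$ has the* weight *$\min\{\mathrm{cl}(z,k,s),\max_{i<j}\alpha_{ij}(k)\}$. Its* label *consists of $k$, $s$ and the code of $X$, where each vertex $v$ is colored by the cell numbers of the $h$ entries of $z(v)$.*

*Let $\Phi_\ell$ be the largest positive weight of an item with label $\ell$, or $0$ if there is none. The* Clearance Vector *is $\mathrm{CV}=(Y,\Phi)$.*

We have $\alpha_{ij}(k)>0$ only if $3L<y_j-y_i<9L$. Hence CV has finitely many non-zero coordinates, which are stored as a sorted list. The next variant has a fixed length.

**Definition 3.4 (Packed Clearance Vector PCV).** *Put $g_l=y_{l+1}-y_l$. For $t\in\{1,\dots,T\}$, cut $Y$ at all gaps $g_l>2tL$, and number the resulting* blocks *from left to right. Put $\beta_t(k)=\frac12\min_l|g_l-2tL|$.*

*A* fine item *$(z,k,s,i,j,t)$ has the weight $\min\{\mathrm{cl}(z,k,s),\alpha_{ij}(k),\beta_t(k)\}$. The color of an entry now consists of its block number and its cell number modulo $P=2T^2+1$. The label consists of $k\bmod2$, $s,i,j,t$ and the code of the resulting coloring of $X$. Write all these labels as binary integers of a common length $\Lambda=T^{O(1)}$, and define $\Phi^*$ from fine items just as $\Phi$ was defined from items.*

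*Take each of the first $4T^4\Lambda$ primes $\pi$, each residue $a\bmod\pi$, each position $l\le\Lambda$ and each $c\in\{0,1\}$. Let $\Psi_{\pi,a,l,c}$ be the maximum of $\Phi^*_\ell$ over all $\ell\equiv a\pmod\pi$ whose $l$-th bit is $c$, or $0$ if there is no such $\ell$. The* Packed Clearance Vector *is $\mathrm{PCV}=(Y,\Psi)$. Its length is polynomial in $T$.*

**Theorem 3.5 (continuity and inversion for atlases).** *Let $I,I'$ be the vectors CV, or the vectors PCV, of atlases on $X,X'$ with the same $m,h,N$.*

***(a)*** *If the atlases are $\varepsilon$-close, then $\|I-I'\|_\infty\le\varepsilon$.*

***(b)*** *We have $\|I\|_\infty=\|Y\|_\infty$.*

***(c)*** *Let $\|I-I'\|_\infty\le\delta$ with $\delta>0$. Put $\theta=16(M+1)\delta$ and assume $y_T-y_1>\theta$. Let $z$ be a chart on $X$. Assume that $X\in\mathcal K$, or that $\|z(v)-z(w)\|_\infty>\theta$ for all vertices $v\ne w$. Then there are a chart $z'$ on $X'$ and an isomorphism $\phi:X\to X'$ with $\|z-z'\circ\phi\|_\infty\le\theta+\delta$.*

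***(d)*** *If $y_T>y_1$, then from $I$ one can recover in polynomial time the set of plain codes of $X$ colored by the real vectors $z(v)$, over all charts $z$.*

The loss in part (c) depends on the size $M$ of one chart and not on the number $N$ of charts. This is why rotations will cost only a constant factor in the distortion.

## 4 BI-LIPSCHITZ INVARIANTS OF EUCLIDEAN GRAPHS UNDER RIGID MOTION

Gram–Schmidt coordinates are discontinuous at degenerate frames. The following version is Lipschitz everywhere, and it reports its own error.

**Definition 4.1 (the atlas of a Euclidean graph).** *Let $p_1(v)$ be the vector from the center of mass of $V(G)$ to a vertex $v$. Take a sequence $A=(a_1,\dots,a_{n-1})$ of vertices, with repetitions allowed. For $j=1,\dots,n-1$, put*
$$R_j=\max_v|p_j(v)|,\qquad w_j=p_j(a_j)/R_j\quad(w_j=0\text{ if }R_j=0),$$
$$x_j(v)=\langle p_j(v),w_j\rangle,\qquad p_{j+1}(v)=|w_j|^2p_j(v)-x_j(v)w_j .$$
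*Put $x_n(v)=\det(w_1,\dots,w_{n-1},p_n(v))$, and define the* defect *$\Delta=\max_{j<n}(R_j-|p_j(a_j)|)$. The atlas of $G$ consists of the $N=m^{n-1}$ charts*
$$z_A(v)=9^{-n}\big(x_1(v),\dots,x_n(v),\Delta\big)\in\mathbb R^{n+1}.$$
*The vectors of this atlas are denoted by $\mathrm{CV}(G)$ and $\mathrm{PCV}(G)$.*

Rigid motions do not change these charts. Choosing each $a_j$ in turn to maximize $|p_j(a_j)|$ gives a chart with $\Delta=0$. Any chart with $\Delta=0$ is called *exact*.

**Lemma 4.2 (accuracy and continuity of charts).** ***(a)*** *For every $A$, there is a positively oriented orthonormal basis in which the coordinates $\xi_j(v)$ of $p_1(v)$ satisfy $|x_j(v)-\xi_j(v)|\le3n\Delta$. All entries of $z_A$ have absolute value at most $r(G)$.*

***(b)*** *Moving every vertex by at most $\varepsilon$ changes every entry of $z_A$ by at most $\varepsilon$.*

Let $\mathrm{sep}(G)$ be the least distance between two vertices of $G$. All invariants and inequalities below apply to real coordinates. Running times count bit operations on rational inputs, whose numerators and common denominator have at most $b\ge\log_2m$ bits. The notation $\tilde O$ hides factors polynomial in $b$.

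**Theorem 4.3 (completeness and bi-Lipschitz continuity).** *Fix $n\ge2$ and a class $\mathcal K$, and let $I$ be CV or PCV. For Euclidean graphs $G,G'\subset\mathbb R^n$ on $m$ vertices, put*
$$d=\|I(G)-I(G')\|_\infty,\qquad C_n=\sqrt n\,(3n+1)(16n+25)\,9^n.$$

***(a)*** *We have $I(G)=I(G')$ if and only if $G$ and $G'$ are related by rigid motion. A rigid copy of $G$ can be reconstructed from $I(G)$ in polynomial time.*

***(b)*** *We always have $d\le\mathrm{BD}(G,G')$.*

***(c)*** *If $G\in\mathcal K$, or if $C_nm\,d<\mathrm{sep}(G)$, then*
$$\mathrm{BD}(G,G')\le C_n\,m\,d .$$

***(d)*** *For graphs with at most $e$ edges, CV is computable in time $\tilde O(m^n\tau)$, and the distance between two such vectors in time $\tilde O(m^n(m+e))$. The vector PCV has a fixed length $m^{O(n)}$ and is computable in time $\tilde O(m^{O(n)}\tau)$.*

In particular, the rigid classes of planar or bounded-degree graphs embed into $(\mathbb R^{m^{O(n)}},\|\cdot\|_\infty)$ with distortion $O(m)$ in polynomial time. This covers every Euclidean graph in $\mathbb R^2$. The rigid classes of all Euclidean graphs embed with the same distortion in quasi-polynomial time.

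For isometry instead of rigid motion, add to the atlas every chart with the sign of $x_n$ reversed, and allow reflections in BD. The same proofs apply.

Table 1 compares Theorem 4.3 with the main theorem of Anonymous (2023). The exponent of $m$ in the time for the metric is smaller for every $n\ge2$, because $e<3m$ in the plane and $e<m^2$ in general. The invariant itself is slower to compute than SCD, by the cost of one code.

**Table 1:** SCD and CV in a fixed dimension $n$.

| | SCD | CV |
|---|---|---|
| complete for graphs | no, see Example 2.1 | yes |
| Lipschitz constant | 2 or 4 | 1 |
| inverse constant | none | $O(m)$, as in Theorem 4.3(c) |
| time for the metric | $O(m^{2.5(n-1)}+m^{2n-0.5}\log^nm)$ | $\tilde O(m^n(m+e))$ |
| time for the invariant | $O(m^n)$ | $\tilde O(m^n\tau)$ |

## 5 OPTIMALITY OF THE DISTORTION AND A DISCUSSION OF SIGNIFICANCE

Call BD *approximable within $\gamma(m)$* if a deterministic polynomial-time algorithm outputs a number between $\mathrm{BD}/\gamma(m)$ and BD. Every solution to Problem 1.1 gives such an algorithm, whatever form its invariant takes.

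In the gap Closest Vector Problem $\mathrm{GapCVP}_\gamma$, the input is a rational lattice basis of rank $k$ and a rational target. One must distinguish Euclidean distance at most 1 between the target and the lattice from distance greater than $\gamma$. Known polynomial-time algorithms need $\gamma=2^{k^{1-o(1)}}$. It is a standard assumption of lattice cryptography that no polynomial factor $\gamma$ is achievable.

**Theorem 5.1 (limits of polynomial-time metrics).** *Fix $n\ge3$.*

***(a)*** *Let $0<c<1$. Suppose that BD is approximable within $O(m^c)$ on pairs of isomorphic Euclidean graphs of maximum degree at most 4 in $\mathbb R^n$. Then $\mathrm{GapCVP}_\gamma$ is in P for some $\gamma=O(k^{31c/(1-c)})$.*

***(b)*** *If BD is approximable within a polynomial factor on all pairs of isomorphic Euclidean graphs in $\mathbb R^n$, then graph isomorphism is in P.*

Under the lattice assumption, Theorems 4.3 and 5.1 show that the optimal exponent of the distortion for bounded-degree graphs in $\mathbb R^n$, $n\ge3$, is exactly 1.

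A weaker conclusion needs only $\mathrm P\ne\mathrm{NP}$. OpenAI (2026) proved that $\mathrm{GapCVP}_{k^{c_0}}$ is NP-hard for an absolute constant $c_0>0$. Hence part (a) excludes distortion $O(m^c)$ whenever $31c/(1-c)<c_0$, unless $\mathrm P=\mathrm{NP}$.

The restriction $n\ge3$ is needed in Theorem 5.1. For isomorphic planar graphs, take an exact chart $z$ of $G$ and minimize $\|z-z'\circ\phi\|_\infty$ over all charts $z'$ of $G'$ and all isomorphisms $\phi$. This takes polynomially many planar list isomorphism tests (Klavík et al., 2016). By Lemma 4.2, the minimum approximates BD within a constant factor.

The lower bounds are conditional, and maximum degree 3 remains open. The constants and the length of PCV have not been optimized, and no experiments are claimed.

## A PROOFS OF THE RESULTS FROM SECTION 3 FOR ATLASES

**Lemma A.1 (heavy items).** *Let $4L\le y_j-y_i<8L$, where $L=2^k$. For every chart $z$, there are $s,t$ such that $\beta_t(k)\ge L/2$ and both $(z,k,s)$ and $(z,k,s,i,j,t)$ have weight at least $L/(2M+2)$.*

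*Proof.* The assumption gives $\alpha_{ij}(k)\ge L/2$. The walls of all $M+1$ shifts together are spaced $L/(M+1)$ apart. So each of the $M$ entries of $z$ is closer than $L/(2M+2)$ to the walls of at most one shift, and some shift $s$ has the required clearance. One of the $T$ disjoint intervals $(2tL-L,2tL+L)$ contains none of the $T-1$ gaps. This $t$ has $\beta_t(k)\ge L/2$. □

**Lemma A.2 (packing loses nothing).** *For any two atlases with the same $m,h,N$, we have $\|\Psi-\Psi'\|_\infty=\|\Phi^*-\Phi'^*\|_\infty$. The support of $\Phi^*$ can be recovered from $\Psi$ in polynomial time.*

*Proof.* Taking maxima does not increase distances in the sup norm, which gives "$\le$".

Each pair $i<j$ has $\alpha_{ij}(k)>0$ for at most two values of $k$. So at most $N(M+1)T\cdot T^2\le2T^4$ fine items have positive weight, and the union $U$ of the two supports has at most $4T^4$ labels. Two distinct labels are congruent modulo fewer than $\Lambda$ primes. Hence, for each $\ell\in U$, one of our primes $\pi$ separates $\ell$ from all other labels in $U$. Let $a$ be the residue of $\ell$ and $c$ its first bit. Then $\Psi_{\pi,a,1,c}=\Phi^*_\ell$ and $\Psi'_{\pi,a,1,c}=\Phi'^*_\ell$, which gives "$\ge$".

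A class $a\bmod\pi$ contains exactly one label of the support if and only if, for every $l$, exactly one of $\Psi_{\pi,a,l,0}$ and $\Psi_{\pi,a,l,1}$ is positive. These coordinates then spell out the label. Every label of the support is found in this way. □

By Lemma A.2, it suffices to treat $(Y,\Phi)$ and $(Y,\Phi^*)$. In the proofs below, "item" means "fine item" in the second case.

*Proof of Theorem 3.5(a).* Sorting does not increase distances in the sup norm, so $\|Y-Y'\|_\infty\le\varepsilon$. Therefore $\mathrm{cl}$, $\alpha_{ij}$ and $\beta_t$ each change by at most $\varepsilon$.

Take an item of weight $w>\varepsilon$, and replace its chart $z$ by the corresponding chart $z'$. The new item has weight at least $w-\varepsilon>0$. No entry crosses a wall, because the clearance exceeds $\varepsilon$.

For a fine item, we also have $|g_l-2tL|>2\varepsilon$ for all $l$. So $Y$ and $Y'$ are cut at the same positions. Every cut gap exceeds $2\varepsilon$, so the entries below a cut remain below all the other entries. Thus the block numbers are preserved too.

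Hence $\phi$ preserves colors, and the two items have the same label. Every coordinate of $\Phi'$ or $\Phi'^*$ is therefore at least the corresponding coordinate of $\Phi$ or $\Phi^*$ minus $\varepsilon$. This is trivial for coordinates of size at most $\varepsilon$. Exchanging the atlases finishes the proof. □

*Proof of Theorem 3.5(b).* An item of positive weight has $3L<y_T-y_1\le2\|Y\|_\infty$. Its weight is at most its clearance, which is at most $L/2$. □

*Proof of Theorem 3.5(c).* Let $D=y_j-y_i$ be the least difference of two entries of $Y$ that exceeds $\theta$. Choose $L=2^k$ with $4L\le D<8L$. Then $L>\theta/8=(2M+2)\delta$. By Lemma A.1, the chart $z$ has an item of weight greater than $\delta$. So the second atlas has an item of positive weight with the same label. Let $z'$ be its chart and $L'=2^{k'}$ its scale.

*Step 1: $L'=L$, and entries of equal color lie in the same cell.* Here the entries may come from either atlas. For CV, both claims hold by definition.

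For PCV, the difference $y'_j-y'_i$ lies in $(3L',9L')$. It also lies in $(3L,9L)$, because $2\delta<L$. So $|k-k'|\le1$, and the equality of parities gives $k=k'$. Since $|g_l-2tL|\ge L>2\delta$ for all $l$, the vectors $Y$ and $Y'$ are cut at the same positions. Entries with the same block number therefore differ by at most $2T(T-1)L+\delta<2T^2L$. Their cell numbers differ by at most $2T^2<P$. If these numbers agree modulo $P$, they are equal.

*Step 2: there is a color-preserving isomorphism $\phi:X\to X'$.* If $X\in\mathcal K$, this follows from the equality of codes. Otherwise, any two vertices have entries of $z$ in the same coordinate that differ by more than $\theta$, hence by at least $D>L$. These entries lie in different cells. By Step 1, all vertex colors are distinct, so the plain code gives $\phi$.

*Step 3: matched entries are close.* Let $y$ be an entry of $z(v)$, and let $y'_l$ be the corresponding entry of $z'(\phi(v))$. They lie in the same cell, so
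$$|y-y_l|\le|y-y_l'|+\delta<L+\delta<D.$$
Both $y$ and $y_l$ are entries of $Y$. The minimality of $D$ forces $|y-y_l|\le\theta$. Hence $|y-y'_l|\le\theta+\delta$. □

*Proof of Theorem 3.5(d).* Let $D=y_j-y_i$ be the least positive difference in $Y$, and choose $L=2^k$ with $4L\le D<8L$. Select the labels in the support that have this $k$. For PCV, select those with this $i$, $j$ and parity of $k$, which forces the same scale as in Step 1 above.

By Lemma A.1, every chart contributes a selected label. Entries of equal color lie in one cell, and a cell contains at most one distinct value of $Y$. So the colors in each selected plain code can be replaced by the real values read from $Y$. □

## B PROOFS OF THE RESULTS FROM SECTION 4 FOR EUCLIDEAN GRAPHS

*Proof of Lemma 4.2(a).* Put $\rho_j=|w_j|\le1$, $\mu_1=1$ and $\mu_{j+1}=\mu_j\rho_j^2$. We choose orthonormal vectors $u_j$ inductively so that $p_j(v)$ is $\mu_j$ times the component of $p_1(v)$ orthogonal to $u_1,\dots,u_{j-1}$.

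Suppose this holds for $j$. Then $w_j=\rho_ju_j$ for a unit vector $u_j$ orthogonal to the previous ones, chosen arbitrarily if $w_j=0$. The formula $p_{j+1}=\rho_j^2(p_j-\langle p_j,u_j\rangle u_j)$ proves the claim for $j+1$. Choose $u_n$ to make the basis positively oriented. Then
$$x_j=\mu_j\rho_j\,\xi_j\quad(j<n),\qquad x_n=\mu_n^{3/2}\,\xi_n .$$

For $i\le j$, we have $\mu_i|\xi_j(v)|\le|p_i(v)|\le R_i$. Also $(1-\rho_i)R_i\le\Delta$ for $i<n$. Hence, for $l\le\min\{j,n-1\}$,
$$(1-\mu_{l+1})|\xi_j|=\sum_{i\le l}(1-\rho_i^2)\mu_i|\xi_j|\le\sum_{i\le l}2(1-\rho_i)R_i\le2l\Delta .$$
For $j<n$, take $l=j$ and use $\mu_{j+1}\le\mu_j\rho_j\le1$. For $j=n$, take $l=n-1$ and use $1-\mu_n^{3/2}\le\frac32(1-\mu_n)$. In both cases $|x_j-\xi_j|\le3n\Delta$.

Finally, $|x_j|$ and $\Delta$ are at most $R_1\le2r(G)$, which bounds the entries of $z_A$. □

*Proof of Lemma 4.2(b).* Mark perturbed quantities with primes, and put $\varepsilon_j=\max_v|p_j(v)-p'_j(v)|$. Then $\varepsilon_1\le2\varepsilon$ and $|R_j-R'_j|\le\varepsilon_j$. The identity $R_jw_j=p_j(a_j)$ also holds when $R_j=0$. Hence
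$$R_j|w_j-w'_j|\le|p_j(a_j)-p'_j(a_j)|+|R_j-R_j'|\,|w_j'|\le2\varepsilon_j .$$
This gives $|x_j-x'_j|\le3\varepsilon_j$ for $j<n$.

We have $p_{j+1}=\Pi(w_j)p_j$, where $\Pi(w)=|w|^2\mathrm{Id}-ww^{\top}$. On the unit ball, $\|\Pi(w)\|\le1$ and $\|\Pi(w)-\Pi(w')\|\le4|w-w'|$. Therefore $\varepsilon_{j+1}\le8\varepsilon_j+\varepsilon_j$, and $\varepsilon_j\le2\cdot9^{j-1}\varepsilon$.

Change the columns of the determinant one at a time, with the last column changed last. Since $|p_n(v)|\le R_j$ for all $j<n$, we get
$$|x_n-x_n'|\le\sum_{j<n}2\varepsilon_j+\varepsilon_n\le9^n\varepsilon .$$
Also $|\Delta-\Delta'|\le2\max_{j<n}\varepsilon_j\le9^n\varepsilon$. Dividing by $9^n$ finishes the proof. □

*Proof of Theorem 4.3(b).* If $G$ and $G'$ are isomorphic, then Lemma 4.2(b) shows that their atlases are $\mathrm{BD}(G,G')$-close, and Theorem 3.5(a) applies. Otherwise, Theorem 3.5(b) and Lemma 4.2(a) give $d\le r(G)+r(G')=\mathrm{BD}(G,G')$. □

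*Proof of Theorem 4.3(c).* Take any $\delta>d$. If $G\notin\mathcal K$, also require $C_nm\delta<\mathrm{sep}(G)$. Here $M=(n+1)m$ and $m\ge2$, so $\theta=16(M+1)\delta$ satisfies
$$\eta:=\theta+\delta\le(16n+25)m\delta .$$
By Lemma 4.2(a), the first $n$ coordinates of an exact chart, multiplied by $9^n$, form a rigid copy of the vertex set.

Suppose first that $y_T-y_1\le\theta$. Then $y'_T-y'_1\le\theta+2\delta$. Exact charts place $G$ and $G'$ in cubes with sides $9^n\theta$ and $9^n(\theta+2\delta)$. Therefore
$$\mathrm{BD}(G,G')\le r(G)+r(G')\le\sqrt n\,9^n\eta\le C_nm\delta .$$

Otherwise, let $z$ be an exact chart of $G$. If $G\notin\mathcal K$, then $\|z(v)-z(w)\|_\infty\ge\mathrm{sep}(G)/(9^n\sqrt n)>\theta$ for all $v\ne w$. In either case, Theorem 3.5(c) gives $z'$ and $\phi$ with $\|z-z'\circ\phi\|_\infty\le\eta$. The last coordinate shows that the defect of $z'$ is at most $9^n\eta$. Lemma 4.2(a) now gives
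$$|\xi_j(v)-\xi'_j(\phi(v))|\le(1+3n)\,9^n\eta\qquad\text{for all }j\text{ and }v.$$
Both $\xi$ and $\xi'$ are coordinates in positively oriented orthonormal frames. Hence $\mathrm{BD}(G,G')\le\sqrt n(3n+1)9^n\eta\le C_nm\delta$. Let $\delta$ decrease to $d$. □

*Proof of Theorem 4.3(a).* Invariance follows from part (b). If $d=0$, then part (c) applies because $\mathrm{sep}(G)>0$, and it gives $\mathrm{BD}(G,G')=0$.

For reconstruction, note that $y_T>y_1$, because an exact chart separates the vertices. Apply Theorem 3.5(d) and choose a plain code with defect 0. Its colors give the vertices of a rigid copy of $G$, and its color pairs give the edges. □

*Proof of Theorem 4.3(d).* Since $n$ is fixed, all $p_j(v)$ and $R_j^2$ are rational with $O(b)$ bits. So each entry is a sum of at most two signed square roots of such rationals. A non-zero sum of boundedly many such roots is an algebraic number of bounded degree and height $2^{O(b)}$. Its absolute value therefore lies between $2^{-O(b)}$ and $2^{O(b)}$. Thus items of positive weight have $|k|=O(b)$, and all required signs and cell numbers can be found exactly in time $b^{O(1)}$.

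There are $T=O(m^n)$ entries. For each $k$, binary searches in $Y$ give $\max_{i<j}\alpha_{ij}(k)$ in time $\tilde O(T)$. There are $O(bm^n)$ items to examine. Each needs $\tilde O(m)$ operations and one code, and its label has $\tilde O(m+e)$ bits. Sorting the labels gives CV in time $\tilde O(m^n\tau)$. Merging two sorted lists gives the distance in time $\tilde O(m^n(m+e))$.

For PCV, there are $O(T^4)$ fine items to examine and $T^{O(1)}$ coordinates to fill. □

## C PROOFS OF THE RESULTS FROM SECTION 5 ON OPTIMALITY

The reduction passes from lattices to linear systems with small coefficients, then to automorphisms, and finally to Euclidean graphs. We begin with the last step.

**Lemma C.1 (graphs near a line).** *Let a graph $X$ on $m\ge4$ vertices have exactly one isolated vertex $o$. Let $f,f':V(X)\to\mathbb Z_{\ge0}$ vanish at $o$, and put*
$$\omega(f,f')=\min_{\phi\in\mathrm{Aut}(X)}\max_v|f(v)-f'(\phi(v))|.$$
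*For $n\ge3$, one can build in polynomial time Euclidean graphs $G,G'\subset\mathbb R^n$ isomorphic to $X$ such that $\omega(f,f')/2-1\le\mathrm{BD}(G,G')\le\omega(f,f')+1$.*

*Proof.* Put the $i$-th vertex $v_i$ at $(f(v_i),0,0)+\eta(i,i^2,i^3)\in\mathbb R^3\subset\mathbb R^n$. The signed volume of any four vertices is a cubic polynomial in $\eta$, whose leading coefficient is a non-zero multiple of a Vandermonde determinant. So one of the values $\eta=1/(4m^3+l)$, $1\le l\le m^4$, makes no four vertices coplanar. This gives a Euclidean graph $G$, in which each vertex $v$ is within $1/2$ of $(f(v),0,0)$. Build $G'$ from $f'$ in the same way. The upper bound follows by taking the identity motion.

Every isomorphism fixes $o$. In each graph, the distance from $o$ to $v$ is within 1 of $f(v)$ or $f'(v)$, respectively. An optimal alignment changes these distances by at most $2\,\mathrm{BD}(G,G')$. Hence $\omega(f,f')\le2\,\mathrm{BD}(G,G')+2$. □

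For $g\in\mathbb Z_Q$, let $|g|_Q$ be the distance from $g$ to $Q\mathbb Z$. The next lemma uses two primes so that an addition table modulo $Q$ can be replaced by two tables of size $O(Q)$.

**Lemma C.2 (equations as automorphisms).** *Let $Q=Q_2Q_3$, where $Q_2>1$ is a power of 2, $Q_3$ is a power of 3, and $Q_2\le Q_3\le3Q_2$. Take $F$ equations of the form $h_i+h_j=h_l$ over $\mathbb Z_Q$, in which every variable occurs. Let $J$ be a non-empty set of variables with given values $x_i^*\in\mathbb Z_Q$, $i\in J$. In time polynomial in $FQ$, one can build $X,f,f'$ as in Lemma C.1, with $O(FQ)$ vertices and maximum degree at most 4, such that*
$$\omega(f,f')=\min_{h\text{ a solution}}\ \max_{i\in J}|x^*_i+h_i|_Q .$$

*Proof.* The vertex set consists of $o$ and disjoint *layers*, each of which is a finite abelian group. A *link* between two layers is a surjective homomorphism $\pi$ with kernel of order 1, 2 or 3. It contributes the edges $\{g,\pi(g)\}$.

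Every surjection $H\to H'$ between abelian groups whose orders have no prime factors other than 2 and 3 factors into links with kernels of order 2 or 3. Realize this factorization on new layers, and attach its two ends to $H$ and $H'$ by identity links. Call the result a *chain*. It has at most $2|H|$ new vertices, each of degree at most $1+3$. It adds 1 to the degree of each vertex of $H$ and $H'$.

For every occurrence of a variable, take a *slot layer* $\mathbb Z_Q$. Join consecutive slot layers of the same variable by identity links. For every equation and each $Q'\in\{Q_2,Q_3\}$, take one layer $\mathbb Z_{Q'}^2$ and three layers $\mathbb Z_{Q'}$. Add two kinds of chains ending at these three layers:

- chains from $\mathbb Z_{Q'}^2$, given by $(g,g')\mapsto g$, $g'$ and $g+g'$, respectively;
- chains from the three slot layers of the equation, given by reduction modulo $Q'$.

A slot layer meets at most two identity links and two chains. The other layers just introduced meet at most three chains. So all degrees are at most 4. Since $Q'^2\le3Q$, there are $O(FQ)$ vertices.

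A *section* is a choice of one element in each layer that is compatible with all links. By the Chinese remainder theorem, sections correspond exactly to solutions $h$ of the equations.

Number the layers $\nu=1,2,\dots$. On a slot layer $\nu$ of a variable $i\in J$, put
$$f(g)=2Q\nu+|g|_Q,\qquad f'(g)=2Q\nu+|g+x_i^*|_Q .$$
On every other layer, put $f=f'=2Q\nu$.

Translation by a section $h$ is an automorphism of $X$. The triangle inequality for $|\cdot|_Q$ shows that its cost is at most $\max_{i\in J}|x_i^*+h_i|_Q$. This proves "$\le$", and also $\omega(f,f')\le Q/2$.

Consequently, an optimal automorphism preserves every layer. The edges between two given layers come from at most one link, so this automorphism sends the zero section to a section $h$. At the zero element of a slot layer of $i\in J$, its cost is $|x_i^*+h_i|_Q$. This proves "$\ge$". □

**Lemma C.3 (from lattices to small systems).** *Fix an integer $p\ge1$. Let $D$ be the distance from a rational target to a rational lattice of rank $k$. A polynomial-time algorithm either certifies $D>1$, or certifies $D\le2$, or outputs a list of integer systems $Ax=a$. Each system has $q=O(k^6)$ variables and at most $q$ equations, with $|A_{ij}|\le2$ and $|a_i|\le1$. The list has the following properties.*

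***(a)*** *If $D\le1$, then some system has a solution in $\{0,\pm1\}^q$.*

***(b)*** *If some system has an integer solution with $\|x\|_\infty\le\Gamma$, where $\Gamma\ge1$, then $D=O(\Gamma k^{1/(2p)})$.*

*Proof. Step 1: numbers with $O(k^2)$ bits.* By Lenstra et al. (1982), we may assume that the Gram–Schmidt vectors of the basis satisfy $|b^*_{i+1}|\ge|b_i^*|/\sqrt2$, and that all Gram–Schmidt coefficients have absolute value at most $1/2$. Project the target $t$ onto the span of the lattice.

While the last Gram–Schmidt vector is longer than 2, do the following. The lattice lies on translates of the span of the other basis vectors, and these translates are more than 2 apart. Move the translate nearest to $t$ to the origin by a multiple of the last basis vector. Delete that vector and project $t$ onto the new span.

If $D\le1$, a closest lattice vector lies in every chosen translate. The discarded components of $t$ then sum to an orthogonal projection of the error vector. So we report $D>1$ if their sum is longer than 1.

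Next, while the first basis vector has length at most $1/k$, delete it and project everything orthogonally to it. Each such step changes the distance by an amount in $[-1/(2k),0]$. The resulting distance $D_1$ satisfies $D\le D_1+2$, and $D\le1$ implies $D_1\le1$. If no basis vector remains, report $D\le2$.

Otherwise, all remaining Gram–Schmidt lengths lie between $2^{-O(k)}$ and $2^{O(k)}$. In the corresponding orthonormal frame, the basis matrix $B$ is triangular with entries of size at most $2^{O(k)}$, so $\|B^{-1}\|\le2^{O(k^2)}$. Subtract a lattice vector to make $|t|\le2^{O(k)}$. Round $B,t$ to $\tilde B,\tilde t$ with $O(k^2)$ binary places, so that $|\tilde t-t|\le1/2$ and $|(\tilde B-B)z|\le|Bz|/(2|t|+2)$ for all $z$. Then $|\tilde Bz-\tilde t|$ differs from $|Bz-t|$ by at most $\frac12|Bz-t|+1$.

Thus $D\le1$ gives an integer vector $z$ with $\|z\|_\infty\le2^{O(k^2)}$ and $|\tilde Bz-\tilde t|\le5/2$. Conversely, every integer vector $z$ satisfies $D\le2|\tilde Bz-\tilde t|+4$.

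*Step 2: the maximum norm.* Pad vectors with zeros to a length $k'<2k$ that is a power of 2, and let $H$ be a $\pm1$ Hadamard matrix of order $k'$. Let $\sigma$ run over diagonal sign matrices from a $2p$-wise independent family of size $k^{O(p)}$, which can be listed in polynomial time (Alon et al., 1986).

For every vector $v$ and every $\sigma$, we have $\|H\sigma v\|_\infty\ge|H\sigma v|/\sqrt{k'}=|v|$. Expanding the $2p$-th moment shows that the average of $\|H\sigma v\|_{2p}^{2p}$ is at most $k'(2p)^p|v|^{2p}$. So some $\sigma$ has $\|H\sigma v\|_\infty=O(k^{1/(2p)})|v|$.

Multiply $H\sigma\tilde B$ and $H\sigma\tilde t$ by the common denominator of Step 1. This gives integer data $B_\sigma,t_\sigma$ and an integer $r\ge1$, all with entries of $O(k^2)$ bits, such that:

- if $D\le1$, then $\|B_\sigma z-t_\sigma\|_\infty\le r$ for some $\sigma$ and some integer $z$ with $\|z\|_\infty\le2^{O(k^2)}$;
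- if $\|B_\sigma z-t_\sigma\|_\infty\le2\Gamma r$ for an integer $z$ and $\Gamma\ge1$, then $D=O(\Gamma k^{1/(2p)})$.

*Step 3: small coefficients.* Consider the system $B_\sigma z-v=t_\sigma$. Expand each $z_j$ in base 2 with $O(k^2)$ unknown digits. Expand each $v_i$ with unknown digits in the positions $0,\dots,\lfloor\log_2r\rfloor$. There are $q_0=O(k^3)$ digits $x_j$ in total. In the first case of Step 2, they can be chosen in $\{0,\pm1\}$. Conversely, any integer digits bounded by $\Gamma$ give $\|v\|_\infty\le2\Gamma r$.

Each of the $O(k)$ equations now has coefficients of $O(k^2)$ bits. Expanding these coefficients and the constant term with digits in $\{0,\pm1\}$ writes the equation as
$$\sum_{0\le l<l_0}2^lE_l(x)=0,\qquad l_0=O(k^2),$$
where each $E_l$ is an affine form with coefficients in $\{0,\pm1\}$. Replace this equation by the equations $E_l(x)+c_l=2c_{l+1}$ with integer carries $c_l$, where $c_0=c_{l_0}=0$.

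Multiplying the new equations by $2^l$ and summing recovers the old one. Conversely, a solution of the old equation gives the integer carries $c_l=-\sum_{i\ge l}2^{i-l}E_i(x)$. If all $x_j\in\{0,\pm1\}$, then $|c_l|\le q_0+1$ by induction on $l$. Finally, replace each of the $O(k^3)$ unknown carries by a sum of $q_0+1$ new variables. The resulting systems, one for each $\sigma$, have the stated size and satisfy (a) and (b). □

*Proof of Theorem 5.1(a).* Apply Lemma C.3 with $p=\lceil1/c\rceil$. If it returns a certificate, we are done. Otherwise, choose $Q=Q_2Q_3$ as in Lemma C.2 with
$$Q=\Theta\big(\lambda\,q^{3/(1-c)}\big),$$
where $\lambda$ is a sufficiently large constant. This is possible because doubling $Q_2$ changes $Q$ by a bounded factor.

For each system, find a solution $x^*$ of $Ax\equiv a\pmod Q$ by integer linear algebra. Discard the system if there is none.

Rewrite $Ah=0$ as $F=O(q^2)$ equations of the form in Lemma C.2, as follows. Introduce a variable $w$ with $w+w=w$, which forces $w=0$. Add the equations $h_i+w=h_i$, so that every variable occurs. Compute each row of $Ah$ by partial sums that start and end at $w$, adding or subtracting one variable at a time. Let $J$ be the set of the $q$ original variables.

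Lemmas C.2 and C.1 give isomorphic Euclidean graphs $G,G'$ of maximum degree at most 4 on $m=O(q^2Q)$ vertices. They satisfy $\omega/2-1\le\mathrm{BD}(G,G')\le\omega+1$, where
$$\omega=\min\{\|x\|_\infty: x\in\mathbb Z^q,\ Ax\equiv a\!\!\pmod Q\}.$$
Accept if the approximation algorithm returns at most 2 for some system. The whole procedure takes polynomial time.

If $D\le1$, then some system has $\omega\le1$, so we accept. Conversely, suppose that we accept. Then some system has $\mathrm{BD}(G,G')=O(m^c)$, hence $\omega\le\Gamma$ with $\Gamma=O((q^2Q)^c)$. Let $x$ attain $\omega$. For large $\lambda$,
$$\|Ax-a\|_\infty\le2q\Gamma+1=O(q^3Q^c)<Q .$$
Hence $Ax=a$ holds over the integers. Since $\Gamma=O(q^{5c/(1-c)})=O(k^{30c/(1-c)})$, Lemma C.3(b) gives $D=O(k^{31c/(1-c)})$. □

*Proof of Theorem 5.1(b).* It suffices to test isomorphism of connected graphs $H_1,H_2$ with the same number of vertices, at least two. Let $X=\{o\}\sqcup H_1\sqcup H_2$, let $\gamma(m)$ be the approximation factor, and take an integer $K>2\gamma(m)+2$. Put $f=K$ on $H_1$ and $f=2K$ on $H_2$, and define $f'$ by exchanging these two values.

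Then $\omega(f,f')=0$ if $H_1$ and $H_2$ are isomorphic, and $\omega(f,f')=K$ otherwise. By Lemma C.1, the bottleneck distance is at most 1 in the first case and greater than $\gamma(m)$ in the second. The approximation algorithm distinguishes these cases. □
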